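# Tight Bounds on the Number of Bit Flips That Degrade the Expressivity of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many weight bits must be flipped, in the worst case, before a layer of a Graph Neural Network (GNN) stops distinguishing two nodes or two graphs. Kummer, Gansterer and Kriege proved the node-level upper bound $O(m\cdot d\cdot b)$, where $m$ is the layer width, $d$ is the number of coordinates in which the inputs differ, and $b$ is the bit width of the weights. For integer weights and inputs of precision $a$ bits, we show that the correct order is
$$\Theta\big(m\cdot\min\{db,\ d+a+b\}\big).$$
Thus the product $db$ becomes the sum $d+b$ whenever inputs and weights have comparable precision. Explicitly, $d+b+11a+8$ flips per neuron suffice, and the coefficients of $d$ and $b$ are optimal. We also prove matching bounds at the graph level. For weights and inputs in a fixed floating-point format, with exact dot products, the node-level worst case is $md/2+O(m)$. The main tool is a lemma that finds integer solutions of linear equations with almost all binary digits prescribed.

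## 1 INTRODUCTION

GNNs are a standard model for learning on molecules, proteins and social networks, and they are often deployed with low-precision parameters. An adversary who can induce memory faults can alter individual bits of these parameters. Such bit-flip attacks (BFAs) threaten, among other things, the expressivity of the network. Two nodes or graphs that receive the same embedding cannot be separated by any subsequent classifier. Since each flip is costly for the attacker, the number of flips needed to cause such a collision is a natural measure of robustness.

Kummer et al. (2025a) bounded this number by erasing every weight that meets a coordinate in which the two inputs differ. A collision, however, only requires the contributions of these weights to cancel. We show that exact cancellation costs at most one flip per weight, plus an overhead per neuron that does not grow with the number of weights.

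**Related Work.** Rakin et al. (2019) introduced gradient-based BFAs on quantized networks. Kummer et al. (2024) designed an attack on the injectivity of quantized GNNs, and Kummer et al. (2025b) proposed a defense. The closest work is Kummer et al. (2025a). Their Theorems 1 and 2 give $O(mdb)$ flips at the node level and $O(medb)$ flips at the graph level, where $e$ is the Weisfeiler-Leman difference of the two graphs. We know of no later improvement and no matching lower bound. More recent work verifies a given network against a few flips (Zhang et al., 2025; Duong et al., 2026) or analyzes random faults (Bacellar et al., 2026).

Our proofs draw on several classical ideas. Lemma 2 is the pigeonhole exchange of Eisenbrand and Shmonin (2006), see also Aliev et al. (2018), applied in a box in the manner of Beck and Fiala (1981). Lemma 1 combines several points of one dense set. It is related in spirit to Frankl's (1991) bounds for multiply intersecting families and to Talagrand's (1995) control by several points. One lower-bound construction adapts the coin-weighing argument of Erdős and Rényi (1963).

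**Contribution.** The table lists our bounds. Here $n$ is the input dimension, $\Delta$ is the maximum degree, and
$$s=\min\{n,\ ed/2\},\qquad \Lambda=e\,(a+b+\log\min\{d,e\}).$$
The first three rows concern integer weights.

| Setting | Kummer et al. (2025a) | This paper |
|---|---|---|
| Node level | $O(mdb)$ | $\Theta(m\min\{db,\ d+a+b\})$ |
| Graph level | $O(medb)$ | $\Theta(m\min\{sb,\ s+\Lambda\})$ |
| First layer, one-hot labels | $O(mb\min\{n,\Delta\})$ | $O(m(\min\{n,\Delta\}+b+\log\Delta))$ |
| Node level, `FLOAT32` weights and inputs | $32\,md$ | $md/2+O(m)$, and $md/2$ can be necessary |

The dependence on precision cannot be avoided. For $a\ge(d-1)b$ we show that exactly $mdb$ flips can be necessary.

### 1.1 Preliminaries

Logarithms are to base 2. *Bit $t$* of an integer $y$ is $\lfloor y/2^t\rfloor \bmod 2$, also for negative $y$. A family of vectors is *dissociated* if its subfamilies have pairwise distinct sums. For a matrix $\mathbf Z$, we write $\mathbf Z_J$ for the submatrix of columns indexed by $J$.

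**The Weisfeiler-Leman Algorithm.** The 1-WL coloring of a labeled graph starts from the node labels. The color of a node in iteration $j$ encodes its previous color and the multiset of its neighbors' previous colors. The *WL difference* of two graphs at iteration $j$ is the size of the symmetric difference of their multisets of colors. For graphs of equal order it is even.

**Graph Neural Networks.** A GNN $\Phi^{(k)}$ computes
$$\mathbf h_v^{(j)}=\mathrm{MLP}^{(j)}\Big((1+\epsilon^{(j)})\,\mathbf h_v^{(j-1)}+\sum_{u\in N(v)}\mathbf h_u^{(j-1)}\Big),\qquad 1\le j\le k,$$
where $\mathbf h_v^{(0)}$ encodes the label of $v$. We fix one layer $\sigma\circ\mathbf W$ of one multi-layer perceptron $\mathrm{MLP}^{(j)}$. The matrix $\mathbf W$ has $m$ rows and $n$ columns, and $\mathbf x_v$ denotes the input of this layer at node $v$. Nodes with equal colors in iteration $j$ have equal inputs (Morris et al., 2019; Xu et al., 2019).

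Following Kummer et al. (2025a), a GNN is *maximally expressive* on a dataset if every layer is injective on the inputs it receives and the aggregation separates a node's own features from those of its neighbors. Our upper bounds hold for every activation $\sigma$.

**Number Formats.** Unless stated otherwise, weights are $b$-bit two's complement integers with $b\ge3$. With $P=2^{b-1}$, they lie in $I_b=\{-P,\dots,P-1\}$ and are stored as their bits $0,\dots,b-1$. Only the bits of $\mathbf W$ are attacked. Biases and scale factors of rows do not affect the attacks and are omitted. As in the proofs of Kummer et al. (2025a), dot products are exact.

## 2 BIT FLIPS AND EXPRESSIVITY

We first define the attacker's goal and solve the resulting problem for a single neuron. We then derive the bounds for nodes and graphs. All proofs are in Appendix A.

**Definition 1 (Merging).** An attack that turns $\mathbf W$ into $\mathbf W'$ *merges* two nodes $u,v$ if $\sigma(\mathbf W'\mathbf x_u)=\sigma(\mathbf W'\mathbf x_v)$. It *merges* two graphs if their multisets of outputs $\sigma(\mathbf W'\mathbf x_v)$ coincide.

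These are the goals achieved in Theorems 1 and 2 of Kummer et al. (2025a). Merging nodes with distinct inputs destroys maximal expressivity. For $j=k$, the collision persists in the final embeddings and in every readout of the last layer. For $j<k$, later message passing may separate the nodes again.

**Definition 2 (Support size and precision).** A set of node pairs has *support size* $d\ge1$ if $\|\mathbf x_u-\mathbf x_v\|_0\le d$ for each pair. It has *precision* $a\in\mathbb N_0$ if, for some common $\delta>0$, each $(\mathbf x_u-\mathbf x_v)/\delta$ is an integer vector with entries of absolute value at most $2^a$. If no such $\delta$ exists, we put $a=\infty$.

Inputs quantized to $a$ bits with a common scale have precision $a$.

For a row $\mathbf w\in I_b^s$ and a matrix $\mathbf Z$ with $s$ columns, let $c(\mathbf w,\mathbf Z)$ be the least number of flips that turn $\mathbf w$ into some $\mathbf w'\in I_b^s$ with $\mathbf Z\mathbf w'=\mathbf 0$. The rows of $\mathbf Z$ will be differences of inputs. The pigeonhole principle gives solutions of this system as differences of two points, but gives no control over their bits. With four points, the bits can be steered.

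**Lemma 1 (Bit matching).** *Let $\mathbf Z$ be a real matrix with $s$ columns and let $q_1,\dots,q_s\in\mathbb N_0$. Let $N$ be the number of values of $\mathbf Z\mathbf x$ over the integer vectors with $0\le x_i<2^{q_i}$. For all $\mathbf y,\mathbf w\in\mathbb Z^s$ there is $\mathbf u\in\mathbb Z^s$ such that:*

1. *$\mathbf Z\mathbf u=\mathbf 0$, and $|u_i|\le 2(2^{q_i}-1)$ for all $i$.*
2. *Bit $t$ of $y_i+u_i$ equals bit $t$ of $w_i$ for all but at most $\frac87\log N$ of the pairs $(i,t)$ with $0\le t<q_i$.*

Lemma 1 alone gives the optimal order of magnitude. The next two lemmas serve to obtain the optimal leading coefficients.

**Lemma 2 (Rounding in a box).** *Let $\mathbf Z$ have $s$ columns, let $\alpha_i\le0\le\beta_i$ be integers for $1\le i\le s$, and let $\varphi$ be an affine function. There is an integer vector $\mathbf y\in\prod_i[\alpha_i,\beta_i]$ with $\mathbf Z\mathbf y=\mathbf 0$ and $\varphi(\mathbf y)\le\varphi(\mathbf 0)$ such that the columns indexed by $J=\{i:\alpha_i<y_i<\beta_i\}$ are dissociated.*

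**Lemma 3 (One equation with small coefficients).** *Let $a\le b-4$, let $\mathbf z$ be an integer row vector with $2^a\ge|z_1|\ge\dots\ge|z_s|\ge1$, and let $\mathbf w\in I_b^s$. Put*
$$\psi=\frac1P\max_{1\le h\le s}\Big|\sum_{i=2}^h\operatorname{sgn}(z_i)\,w_i\Big|\le s-1 .$$
*Then $c(\mathbf w,\mathbf z)\le\lceil\psi\rceil+b+2a$.*

Together, the lemmas bound the cost of attacking one neuron.

**Proposition 1 (Upper bound for one neuron).** *Let $\mathbf Z\in\mathbb Z^{r\times s}$ have entries of absolute value at most $2^a$ and at most $d$ nonzero entries per row. Put $\lambda=r(a+b+\log\min\{d,r\})$. For every $\mathbf w\in I_b^s$:*

1. $c(\mathbf w,\mathbf Z)\le 2s+\frac87\,r\,(a+b+\log d)$.
2. $c(\mathbf w,\mathbf Z)\le \|\mathbf w\|_1/P+16\lambda\le s+16\lambda$.
3. *If $r=1$, then* $c(\mathbf w,\mathbf Z)\le s+b+11a+8$.

### 2.1 Node Level Expressivity

Merging two nodes imposes a single equation on each row of $\mathbf W$.

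**Theorem 1 (Node-level upper bound).** *In any layer of any GNN, a pair of nodes with support size $d$ and precision $a$ can be merged by at most*
$$m\cdot\min\Big\{db,\quad d+b+11a+8,\quad 2d+\tfrac87(a+b+\log d)\Big\}$$
*bit flips. In particular, the node-level expressivity of a maximally expressive GNN can be compromised by $O(m\min\{db,\ d+a+b\})$ flips.*

For the lower bound we use a network with one weight matrix and a dataset with one pair of nodes. The attacker therefore gains nothing from choosing the layer or the pair.

**Theorem 2 (Node-level lower bound).** *Let $a\ge0$, $1\le d\le n\le m$, and let $\sigma$ be an injective elementwise activation. There is a maximally expressive GNN with a single $m\times n$ weight matrix, on a dataset with two nodes of support size $d$ and precision $a$, in which merging the nodes requires at least*
$$m\cdot\max\Big\{d,\quad d+b-2-\log d,\quad b\min\{d,\,1+\lfloor a/b\rfloor\}\Big\}$$
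*flips. This is at least $\frac13m\min\{db,\ d+a+b\}$.*

For example, take 8-bit weights and inputs with $d=300$. The earlier bound is 2400 flips per neuron, whereas the true worst case lies between 300 and 404.

### 2.2 Graph Level Expressivity

To merge two graphs, we pair off their nodes and solve all resulting equations simultaneously. The support size and precision now refer to the pairs in $V(G)\times V(H)$. Recall that $s=\min\{n,ed/2\}$ and $\Lambda=e(a+b+\log\min\{d,e\})$.

**Theorem 3 (Graph-level upper bound).** *Let $G$ and $H$ have equal order and WL difference at most $e\ge2$ at iteration $j$. In any layer of $\mathrm{MLP}^{(j)}$ at which they have support size $d$ and precision $a$, they can be merged by at most*
$$m\cdot\min\{sb,\ s+8\Lambda\}$$
*bit flips.*

Every term is necessary, including the logarithm in $\Lambda$.

**Theorem 4 (Graph-level lower bound).** *Let $a\ge0$, $1\le d\le n\le m$ and $n\ge2$. Let $e\ge2$ be even and let $\sigma$ be an injective elementwise activation. There are two graphs of equal order, with WL difference at most $e$, support size $d$ and precision $a$, and a maximally expressive GNN on them with a single $m\times n$ weight matrix, such that merging the graphs requires*
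$$\Omega\big(m\cdot\min\{sb,\ s+\Lambda\}\big)$$
*flips. The implied constant is absolute.*

### 2.3 Special Cases

**Floating-Point Weights.** Consider an IEEE 754 binary format with one sign bit, $E$ exponent bits and $p\ge2$ fraction bits, so that $b=1+E+p$. We include sign-magnitude integers as the case $E=0$. Subnormal numbers are allowed, and weights must be finite before and after the attack. Dot products remain exact, so the attack does not rely on overflow or rounding.

**Theorem 5 (Floating-point bounds).** *In such a format, the nodes in Theorem 1 can be merged by*
$$m\Big(\frac d2+O\big(a+b+E\min\{d,\ a+b+2^E\}\big)\Big)$$
*flips, and the graphs in Theorem 3 by*
$$m\Big(\frac s2+O\big(\Lambda+E\min\{s,\ \Lambda+e2^E\}\big)\Big)$$
*flips. For injective $\sigma$, merging two nodes can require $md/2$ flips, already for $a=0$.*

Finite `FLOAT32` inputs are multiples of $2^{-149}$ and have absolute value below $2^{128}$, so they always have precision 278. The node-level worst case for `FLOAT32` weights and inputs is therefore $md/2+O(m)$. The constant in the second term is large, and we do not claim that this term is optimal.

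**ReLU Activations.** The node-level lower bound also holds for ReLU, once coordinates are added in which the two inputs agree.

**Corollary 1 (Node-level lower bound (ReLU)).** *If $n\ge d+3db$, then Theorem 2 also holds for $\sigma=\mathrm{ReLU}$.*

Kummer et al. (2025a) remark that sign flips reduce their bound to $O(md)$ for ReLU. For $d=1$, Corollary 1 gives the lower bound $mb$. That remark therefore needs an additional assumption on the coordinates in which the inputs agree.

**Attacks on the First Layer.** With one-hot labels, no assumption on precision is needed. The parameter $\epsilon^{(1)}$ may be any real number.

**Corollary 2 (Node-level upper bound (first layer)).** *Suppose labels are one-hot encoded and all degrees are at most $\Delta\ge1$. Any two nodes can be merged in the first layer of $\mathrm{MLP}^{(1)}$ by at most*
$$m\big(\min\{n,\,2\Delta+2\}+32(b+\lceil\log\Delta\rceil+1)\big)$$
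*flips.*

**Random Weights.** Randomly initialized weights already cancel in part, which lowers the cost further.

**Corollary 3 (Node-level upper bound (random weights)).** *Fix the inputs of two nodes, with support size $d$ and precision $a\le b-4$. If the entries of $\mathbf W$ are independent and have mean zero, then the expected number of flips needed to merge the nodes is at most $m(2\sqrt d+b+2a+1)$.*

## 3 CONCLUSION

For integer weights, we have determined up to absolute constants the worst-case number of bit flips needed to merge two nodes or two graphs in a GNN layer. The bit width enters additively. In particular, for fixed input precision, storing each weight in more bits adds only about one flip per neuron for each extra bit at the node level. The earlier bound $mdb$ is attained when the inputs have about $db$ bits of precision. The optimal lower-order term for floating-point weights remains open, as do sharp bounds when dot products are rounded.

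## A PROOFS

**Proof of Lemma 1.** Let $B$ be the set of integer vectors with $0\le x_i<2^{q_i}$, identified with the binary strings indexed by the pairs $(i,t)$. Let $A\subseteq B$ be a largest set on which $\mathbf Z\mathbf x$ is constant, so that $|A|\ge|B|/N$. We construct $\mathbf x^1,\dots,\mathbf x^4\in A$ and put
$$\mathbf u=\mathbf x^1+\mathbf x^2-\mathbf x^3-\mathbf x^4 .$$
Statement 1 then holds automatically.

We fix the four strings simultaneously, one position at a time. Coordinates $i$ are treated in turn, and within a coordinate $t$ increases. At any stage, let $\pi_\nu$ be the fraction of completions of the $\nu$th partial string that lie in $A$, and let $\Pi=\pi_1\pi_2\pi_3\pi_4$. Initially $\Pi\ge N^{-4}$, and always $\Pi\le1$. Our choices will never decrease $\Pi$, so every $\pi_\nu$ stays positive.

Consider position $(i,t)$. The numbers $L_\nu=x_i^\nu\bmod 2^t$ are already fixed. If the four new bits are $\xi_1,\dots,\xi_4$, then bit $t$ of $y_i+u_i$ equals
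$$\Big\lfloor\frac{y_i+L_1+L_2-L_3-L_4}{2^t}\Big\rfloor+\xi_1+\xi_2+\xi_3+\xi_4 \pmod 2 .$$
It does not depend on later choices, and changing one $\xi_\nu$ changes it.

The two values of $\xi_\nu$ multiply $\pi_\nu$ by factors $\gamma_\nu$ and $2-\gamma_\nu$, where $\gamma_\nu\in[1,2]$. Call a value with factor $\gamma_\nu$ *preferred*, breaking ties arbitrarily. Put $\gamma=\min_\nu\gamma_\nu$ and $\theta=2^{7/8}$. The function $x^3(2-x)$ increases on $[1,3/2]$ and decreases on $[3/2,2]$. It equals $1$ at $x=1$ and exceeds $1.02$ at $x=\theta$. Hence it is at least $1$ on $[1,\theta]$. We distinguish three cases.

- If the preferred values produce bit $t$ of $w_i$, we take them. Then $\Pi$ does not decrease.
- If they do not and $\gamma\le\theta$, we take the other value for one index with $\gamma_\nu=\gamma$, and the preferred values for the rest. The bit is now correct, and $\Pi$ is multiplied by at least $\gamma^3(2-\gamma)\ge1$.
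- Otherwise we take the preferred values and accept a wrong bit. Then $\Pi$ is multiplied by at least $\theta^4$.

At the end each $\pi_\nu$ is positive and lies in $\{0,1\}$, so $\mathbf x^\nu\in A$. If $f$ wrong bits were accepted, then $\theta^{4f}N^{-4}\le1$. This gives $f\le\frac87\log N$. ∎

**Proof of Lemma 2.** Consider the integer points of the box with $\mathbf Z\mathbf y=\mathbf 0$ and $\varphi(\mathbf y)\le\varphi(\mathbf 0)$. The origin is one of them. Choose one with $|J|$ minimal.

Suppose two distinct subsets of $J$ have the same column sum. The difference of their indicator vectors is a nonzero $\mathbf u\in\{0,\pm1\}^s$, supported on $J$, with $\mathbf Z\mathbf u=\mathbf 0$. After possibly negating $\mathbf u$, the function $\varphi$ does not increase along $\mathbf u$. Add $\mathbf u$ to $\mathbf y$ repeatedly until some coordinate in $J$ reaches an endpoint. Coordinates move in unit steps, so the point stays in the box. This contradicts the minimality of $|J|$. ∎

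**Proof of Lemma 3.** Put $R=|z_1|$, $v_i=\operatorname{sgn}(z_i)w_i$ and $S=\sum_{i\ge2}z_iw_i=\sum_{i\ge2}|z_i|v_i$. We make $S$ a small multiple of $R$ and then cancel it with $w_1$. After possibly negating $\mathbf z$, we have $S\ge0$.

*Step 1: making $S$ small.* If $v_i>0$, flipping the sign bit of $w_i$ replaces $v_i$ by $v_i-P\le0$. Consider doing this successively for the first $\lceil\psi\rceil$ indices $i\ge2$ with $v_i>0$, or for all of them if there are fewer. Afterwards each prefix sum $\sum_{i=2}^hv_i$ is nonpositive, since it contains either $\lceil\psi\rceil$ changed terms or no positive term. As $|z_i|$ is nonincreasing, summation by parts then gives $S\le0$. Each flip lowers $S$ by at most $PR$. Stopping at the first moment when $S\le PR/2$, we obtain $|S|\le PR/2$ with at most $\lceil\psi\rceil$ flips.

*Step 2: making $S$ divisible by $R$.* Let $\Gamma_i$ be the subgroup of $\mathbb Z/R\mathbb Z$ generated by $z_2,\dots,z_i$, with $\Gamma_1=\{0\}$. Let $g_i=[\Gamma_i:\Gamma_{i-1}]$. Then $\prod_ig_i\le2^a$, and the residue of $S$ lies in $\Gamma_s$.

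Process $i=s,\dots,2$, assuming that the residue of $S$ lies in $\Gamma_i$. The quotient $\Gamma_i/\Gamma_{i-1}$ is cyclic of order $g_i$ and is generated by $z_i$. Rewriting the lowest $\lceil\log g_i\rceil\le a$ bits lets $w_i$ range over at least $g_i$ consecutive integers. One of these choices puts the residue of $S$ in $\Gamma_{i-1}$. At the end, $R$ divides $S$.

This uses at most $\sum_i\lceil\log g_i\rceil\le2a$ flips. The weight $w_i$ is unchanged if $g_i=1$, and changes by less than $2g_i$ otherwise. A sum of integers that are all at least 2 is at most their product. So $S$ changes by at most $2^{a+1}R\le PR/4$.

*Step 3: cancelling $S$.* Now $-S/z_1$ is an integer of absolute value at most $3P/4$. We write it into $w_1$ with at most $b$ flips. ∎

**Proof of Proposition 1.** Put $\ell=\log\min\{d,r\}$. We begin with two counting estimates.

Let $J$ be a set of $\kappa\ge1$ columns, and let $N$ be the number in Lemma 1 for $\mathbf Z_J$ and lengths $q_i\le q$. Each coordinate of $\mathbf Z_J\mathbf x$ takes at most $(2^q-1)2^a\min\{d,\kappa\}+1\le 2^{q+a}\min\{d,\kappa\}$ values. Therefore
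$$\log N\le r\big(q+a+\log\min\{d,\kappa\}\big)\le r(q+a+\ell)+\tfrac23\kappa. \tag{1}$$
The second inequality uses $\min\{d,\kappa\}\le\min\{d,r\}\max\{1,\kappa/r\}$ and $\log x\le\frac23x$.

If these columns are dissociated, then $N=2^\kappa$ when all lengths are 1. So (1) gives
$$\kappa\le3r(a+1+\ell),\qquad\text{and}\qquad \kappa\le2a+2\ \text{ if } r=1. \tag{2}$$
For the second bound, start from $\kappa\le a+1+\log\kappa$. If $\kappa\ge4$, use $\log\kappa\le\kappa/2$. If $\kappa=3$, the inequality forces $a\ge1$. The case $\kappa\le2$ is trivial.

*Statement 1.* Apply Lemma 1 with $\mathbf y=\mathbf 0$ and all $q_i=b-2$. Then $\mathbf w'=\mathbf u$ lies in $I_b^s$. The two highest bits cost at most two flips per weight. The remaining bits cost at most $\frac87\log N$ in total, and (1) gives the claim.

*Statement 2.* Let $\alpha_i<\beta_i$ be the two numbers $w_i$ and $w_i$ with its sign bit flipped. Then $\alpha_i<0\le\beta_i$ and $\beta_i-\alpha_i=P$. Since $w_i$ is an endpoint, $\varphi(\mathbf y)=\|\mathbf y-\mathbf w\|_1/P$ is affine on the box $\prod_i[\alpha_i,\beta_i]$.

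Take $\mathbf y$ and $J$ from Lemma 2, and put $\kappa=|J|$. For $i\notin J$, turning $w_i$ into $y_i$ costs exactly $|y_i-w_i|/P\in\{0,1\}$ flips. These coordinates cost at most $\varphi(\mathbf y)\le\|\mathbf w\|_1/P$ in total. If $J$ is empty, statements 2 and 3 follow, so assume $\kappa\ge1$.

We claim that each $i\in J$ has a length $q_i\in\{0,\dots,b-2\}$ with the following property. For every integer $u$ with $|u|<2^{q_i+1}$, the number $y_i+u$ lies in $I_b$ and differs from $w_i$ in at most four of the positions $q_i,\dots,b-1$.

Suppose first that $y_i\ge0$. Since $y_i<\beta_i\le P-1$, the number $g=P-y_i$ lies in $[2,P]$. Put $q_i=\lfloor\log g\rfloor-1$. Then $|u|<g$, so
$$-P\le P-2g<y_i+u<P .$$
As $2g<2^{q_i+3}$, both $y_i+u$ and $\beta_i$ lie in the interval $(P-2^{q_i+3},P)$. Every integer in this interval has a one in each position $t$ with $q_i+3\le t\le b-2$. Moreover, $\beta_i$ and $w_i$ agree in all positions below $b-1$. Hence, among the positions $q_i,\dots,b-1$, only $q_i$, $q_i+1$, $q_i+2$ and $b-1$ can differ.

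The case $y_i<0$ follows by applying $x\mapsto-1-x$. This map complements all bits, preserves $I_b$, and exchanges the roles of $\alpha_i$ and $\beta_i$. The claim is proved.

Apply Lemma 1 to $\mathbf Z_J$ with these lengths and with the restrictions of $\mathbf y$ and $\mathbf w$ to $J$. Extend $\mathbf u$ by zeros. Then $\mathbf w'=\mathbf y+\mathbf u$ lies in $I_b^s$ and satisfies $\mathbf Z\mathbf w'=\mathbf 0$. Thus
$$c(\mathbf w,\mathbf Z)\le\|\mathbf w\|_1/P+4\kappa+\tfrac87\log N. \tag{3}$$
By (1) and (2), $\log N\le\lambda+\frac23\kappa$ and $\kappa\le3\lambda$. The last two terms of (3) therefore sum to at most $12\lambda+\frac{24}7\lambda\le16\lambda$.

*Statement 3.* If $a\le b-4$, discard the zero entries of $\mathbf Z$, sort the others and apply Lemma 3. Otherwise $b\le a+3$. By (2) we have $\kappa\le2a+2$, so $\log\kappa\le a+1$. The first inequality of (1) gives $\log N\le b+2a-1$. Now (3) yields
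$$c(\mathbf w,\mathbf Z)\le s+8a+8+\tfrac87(b+2a-1)\le s+b+\tfrac{73}7a+\tfrac{51}7\le s+b+11a+8. \qquad ∎$$

**Proof of Theorem 1.** Setting to zero the at most $d$ relevant weights in each row costs at most $db$ flips per row. This is the argument of Kummer et al. (2025a). For the other two bounds, apply statements 3 and 1 of Proposition 1 to each row of $\mathbf W$, with $\mathbf Z$ the single row $(\mathbf x_u-\mathbf x_v)^\top/\delta$ restricted to its support. In all cases $\mathbf W'\mathbf x_u=\mathbf W'\mathbf x_v$. ∎

**Proof of Theorem 2.** The dataset consists of two isolated nodes with features $\mathbf 0$ and $\mathbf z$. The GNN has $\epsilon^{(1)}=0$ and a single layer whose $m$ rows all equal $\mathbf w$. In each of the following choices $\langle\mathbf w,\mathbf z\rangle\ne0$, so the GNN is maximally expressive. Since $\sigma$ is injective, merging the nodes requires $\langle\mathbf w',\mathbf z\rangle=0$ in every row. Unspecified entries of $\mathbf z$ are zero.

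(a) Let $\mathbf z$ have $d$ entries equal to 1, and let all $w_i=-P$. The dot product is $-dP$, and a flip changes it by at most $P$. So $d$ flips per row are needed.

(b) Take the same $\mathbf z$ and let all $w_i=P-1$. Every flip in the support of $\mathbf z$ lowers the dot product by a power of two that is at most $P$. These powers must sum to $d(P-1)$. In a shortest such sum, no power below $P$ occurs twice. If $d\le P$, a shortest sum thus consists of $d-1$ copies of $P$ and the binary expansion of $P-d$.

The $b-1$ bits of $P-d$ are the complements of those of $d-1$, and $d-1$ has at most $\log d$ ones. So at least $d+b-2-\log d$ flips are needed. If $d>P$, this bound follows from (a).

(c) Let $h=\min\{d,1+\lfloor a/b\rfloor\}$, let $\mathbf z=(1,2^b,\dots,2^{(h-1)b})$, and let all $w_i=-1$. If $\langle\mathbf w',\mathbf z\rangle=0$, then $2^b$ divides $w_1'$, so $w_1'=0$. Inductively $w'_1=\dots=w'_h=0$. All $b$ bits of $-1$ are ones, so $hb$ flips are needed.

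We use the best of the three choices. Finally, $hb\ge\min\{db,\max\{a,b\}\}$, and so $\max\{d,hb\}\ge\frac13\min\{db,d+a+b\}$. ∎

**Proof of Theorem 3.** Choose a bijection $V(G)\to V(H)$ that matches as many nodes as possible to nodes of the same color in iteration $j$. At most $e/2$ pairs have different colors, and all other pairs have equal inputs.

Let the rows of $\mathbf Z$ be the scaled differences $(\mathbf x_u-\mathbf x_v)^\top/\delta$ of the $r\le e/2$ exceptional pairs, with $\delta=1$ if $a=\infty$. This matrix has at most $s$ nonzero columns, and we discard the others. Setting the corresponding weights to zero costs at most $sb$ flips per row. For finite $a$, statement 2 of Proposition 1 gives the alternative bound $s+16\lambda\le s+8\Lambda$. In either case, all matched nodes receive equal outputs. ∎

**Proof of Theorem 4.** Put $r=\min\{e/2,n\}$, so that $s=\min\{n,rd\}$. Call $\mathbf Z\in\mathbb Z^{r\times n}$ *admissible* if its entries have absolute value at most $2^a$ and each row has at most $d$ nonzero entries. Smaller matrices are padded with zeros.

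*Reduction to one neuron.* Let $\mathbf Z$ be admissible and let $\mathbf w\in I_b^n$. Let $G$ and $H$ be edgeless graphs on $r$ nodes. The features of $G$ are the rows of $\mathbf Z$, those of $H$ are zero, and labels are identified with features. Take $\epsilon^{(1)}=0$. The WL difference, support size and precision are as required.

Let $\lceil m/2\rceil$ rows of $\mathbf W$ equal $\mathbf w$, and choose the other rows independently and uniformly from $I_b^n$. A random row takes the same value on two given distinct vectors with probability at most $2^{-b}\le1/8$. There are at most $m+1$ distinct feature vectors, and $\binom{m+1}2 8^{-\lfloor m/2\rfloor}<1$ for all $m\ge2$. So some choice makes the GNN maximally expressive.

Merging $G$ and $H$ requires every node of $G$ to have output $\sigma(\mathbf 0)$. This costs at least $\frac m2\,c(\mathbf w,\mathbf Z)$ flips. We give three choices of $\mathbf Z$ and $\mathbf w$.

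*First choice.* Partition $s$ coordinates into at most $r$ blocks of size at most $d$. Let the rows of $\mathbf Z$ be their indicator vectors, and let all $w_i=-P$. The sum of these $s$ weights must become zero, so
$$c(\mathbf w,\mathbf Z)\ge s. \tag{4}$$

For the other two choices, call a matrix with $\kappa$ columns *rigid* if its kernel contains no nonzero vector of $I_b^\kappa$. Rigidity is preserved by forming block-diagonal matrices and by deleting columns. If $\mathbf Z$ is a padded rigid matrix with $\kappa$ original columns and all $w_i=-1$, then $c(\mathbf w,\mathbf Z)=\kappa b$.

*Second choice.* The row of length $h$ in part (c) of the proof of Theorem 2 is rigid. Take $r$ diagonal copies and keep $\min\{n,rh\}$ columns. This gives
$$c(\mathbf w,\mathbf Z)=b\min\{n,rh\}\ge\min\{sb,\ r\max\{a,b\}\}. \tag{5}$$

*Third choice.* Let $\rho=\min\{r,\lfloor\sqrt d\rfloor\}$, and suppose $\log\rho>8b$. Put $\kappa=\lfloor\rho\log\rho/(8b)\rfloor$, so that $\kappa\le\rho^2\le d$. We show that a uniformly random matrix in $\{\pm1\}^{\rho\times\kappa}$ is rigid with positive probability.

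By Erdős (1945), a sum of $t\ge1$ nonzero reals with independent uniform signs vanishes with probability at most $2^{-t}\binom t{\lfloor t/2\rfloor}\le\min\{1/2,t^{-1/2}\}$. We split the nonzero vectors of $I_b^\kappa$ into two classes.

- At most $(\kappa2^b)^{\sqrt\rho}\le\rho^{3\sqrt\rho}$ of them have at most $\sqrt\rho$ nonzero entries. Each lies in the kernel with probability at most $2^{-\rho}$.
- There are at most $2^{b\kappa}\le\rho^{\rho/8}$ others. Each lies in the kernel with probability at most $\rho^{-\rho/4}$.

Since $\rho>2^{24}$, we have $\rho^{3\sqrt\rho}2^{-\rho}+\rho^{-\rho/8}<1$. So a rigid matrix exists.

Take $\lfloor r/\rho\rfloor\ge r/(2\rho)$ diagonal copies, and delete columns if there are more than $n$. As $\kappa\ge\rho\log\rho/(16b)$, this gives
$$c(\mathbf w,\mathbf Z)\ge\min\{nb,\ \tfrac1{32}r\log\rho\}. \tag{6}$$

*Combining the bounds.* If $r=n$, then (5) is already $nb=sb$. Otherwise $r=e/2$. Since $\log\min\{d,e\}\le2\log\rho+2$, we have $\Lambda=O(r(a+b+\log\rho))$. If $\log\rho\le8b$, the larger of (4) and (5) is $\Omega(\min\{sb,s+\Lambda\})$. If $\log\rho>8b$, the same holds for the largest of (4), (5) and (6). ∎

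**Proof of Theorem 5.** Let $\eta$ be the smallest positive number of the format. We use three properties. Flipping the sign bit negates a weight. Every finite weight is an integer multiple of $\eta$ of absolute value at most $2^{p+2^E}\eta$. A weight with exponent field zero and fraction field $\mu\in[0,2^p)$ has value $\pm\mu\eta$.

Let $\mathbf Z\in\mathbb Z^{r\times s}$ and $\lambda$ be as in Proposition 1, and let $\mathbf z_i$ be the columns of $\mathbf Z$. We show that a row $\mathbf w$ can be moved into the kernel of $\mathbf Z$ with
$$s/2+O\big(\lambda+E\min\{s,\lambda+r2^E\}\big) \tag{7}$$
flips. Both upper bounds then follow as in the proofs of Theorems 1 and 3.

*Step 1: cancelling by signs.* Start with $J=\{1,\dots,s\}$. Suppose the vectors $(w_i/\eta)\mathbf z_i$, $i\in J$, are not dissociated. Then there are a nonempty $T\subseteq J$ and signs such that $\sum_{i\in T}\pm w_i\mathbf z_i=\mathbf 0$. After possibly negating all signs, at most $|T|/2$ of them are negative. Flip those sign bits, remove $T$ from $J$, and repeat.

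This uses at most $s/2$ flips, and the removed coordinates contribute zero to $\mathbf Z\mathbf w'$. Apply (2) to the remaining vectors, with $a+p+2^E$ in place of $a$. It shows that $\kappa=|J|$ satisfies
$$\kappa\le\min\{s,\ 3(\lambda+r2^E)\}.$$
If $J$ is empty we are done. Otherwise we apply Lemma 1 twice on $J$. By (1), $\log N\le\lambda+\kappa$ both times.

*Step 2: finding a solution with large entries.* Apply Lemma 1 to $\mathbf Z_J$ with offset zero, all lengths $p-2$, and targets whose bits alternate. We obtain $\mathbf y$ with $\mathbf Z_J\mathbf y=\mathbf 0$ and $|y_i|<2^{p-1}$. Let $f_i$ be the number of wrong bits of $y_i$, so that $\sum_if_i\le\frac87(\lambda+\kappa)$. Put $q_i=\max\{0,p-5-2f_i\}$.

If $q_i>0$, the positions $q_i+1,\dots,p-3$ form $f_i+1$ disjoint adjacent pairs, and one pair contains no wrong bit. So bits $t$ and $t+1$ of $y_i$ differ for some $t\ge q_i+1$. These two bits agree for every integer in $[-2^t,2^t)$. Hence $|y_i|\ge2^{q_i+1}$.

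*Step 3: matching the fraction bits.* Write $y_i=\tau_i|y_i|$ with $\tau_i\in\{\pm1\}$. Apply Lemma 1 to the columns $\tau_i\mathbf z_i$, $i\in J$, with lengths $q_i$, offsets $|y_i|$, and the fraction fields of the $w_i$ as targets. The resulting vector satisfies $|u_i|\le|y_i|$, since $u_i=0$ when $q_i=0$. Hence $\mu_i=|y_i|+u_i$ lies in $[0,2^p)$, and $\sum_{i\in J}\tau_i\mu_i\mathbf z_i=\mathbf 0$.

Set $w_i'=\tau_i\mu_i\eta$ for $i\in J$. The sign and exponent fields cost at most $(1+E)\kappa$ flips. The fraction bits in positions at least $q_i$ cost at most $\sum_i(p-q_i)\le5\kappa+2\sum_if_i$. The other fraction bits cost at most $\frac87(\lambda+\kappa)$. The total over all steps is at most
$$s/2+(E+6)\kappa+\tfrac{24}7(\lambda+\kappa).$$
This proves (7) for $E\ge1$. It also proves (7) for $E=0$, because then $\kappa=O(\lambda)$.

*Lower bound.* Use part (a) of the proof of Theorem 2, with all weights equal to the largest finite number $M$. The dot product is $dM$, and altering one weight lowers it by at most $2M$. So at least $d/2$ weights in each row must be altered. ∎

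**Proof of Corollary 1.** Put $T=db$. In each instance from the proof of Theorem 2, choose $3T$ coordinates outside the support of $\mathbf z$. In these coordinates, give both nodes the feature value $K=P\|\mathbf z\|_1$ and set all weights to $P-1$. The difference of the inputs is still $\mathbf z$.

If a row receives fewer than $T$ flips, these $3T$ weights sum to at least $2T(P-1)-TP\ge2$. They contribute at least $2K$ to both pre-activations, while the other coordinates contribute at least $-K$. So ReLU acts as the identity in this row. In particular, the unattacked GNN is maximally expressive.

To merge the nodes, each row must therefore receive at least $db$ flips or satisfy $\langle\mathbf w',\mathbf z\rangle=0$. The per-row bounds of Theorem 2 are at most $db$, so they hold in both cases. ∎

**Proof of Corollary 2.** We have $\mathbf x_u-\mathbf x_v=(1+\epsilon^{(1)})\mathbf z'+\mathbf z''$. Here $\mathbf z'$ is the difference of the two one-hot labels, and $\mathbf z''$ is the difference of the label counts in the two neighborhoods. The matrix with rows $\mathbf z'$ and $\mathbf z''$ has integer entries of absolute value at most $\Delta$, and at most $\min\{n,2\Delta+2\}$ nonzero columns. Apply statement 2 of Proposition 1 to each row of $\mathbf W$, with $r=2$ and $a=\lceil\log\Delta\rceil$. ∎

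**Proof of Corollary 3.** Apply Lemma 3 to each row, ordering the coordinates by a rule that depends only on $\mathbf x_u-\mathbf x_v$. The prefix sums that define $\psi$, divided by $P$, form a martingale with fewer than $d$ independent increments of absolute value at most 1. Doob's inequality $\mathbb E\max_hS_h^2\le4\,\mathbb ES_{\mathrm{last}}^2$ gives $\mathbb E\psi^2\le4d$. Hence $\mathbb E\lceil\psi\rceil\le2\sqrt d+1$. ∎

## B COMPUTATIONAL COMPLEXITY

Given the integer vector $(\mathbf x_u-\mathbf x_v)/\delta$ on its support, the attack with $d+b+11a+8$ flips can be computed in time $2^{O(a)}\operatorname{poly}(d,b)$ per neuron.

If $a\le b-4$, Lemma 3 needs only sorting and searches over the residues modulo $R\le2^a$.

If $a\ge b-3$, we run the exchange of Lemma 2 until at most $2a+2$ interior coordinates remain. This bound is the only property of $J$ used in statement 3 of Proposition 1. There are at most $d$ exchanges, and by (2) each can be found by enumerating the subsets of $2a+3$ columns. The fractions $\pi_\nu$ in Lemma 1 are then computed by dynamic programming. For each suffix of the bit positions, we count its assignments according to their contribution to $\mathbf Z_J\mathbf x$. Each table has at most $N\le2^{b+2a-1}=2^{O(a)}$ entries.
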